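# ALMOST SURE LAST ITERATE SELECTION BY SHARPNESS-AWARE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Minimization (SAM) with a suitably vanishing radius drives the gradient to zero almost surely. This leaves open whether the iterates have a limit, and whether sharpness determines that limit. We answer both questions for all analytic finite-sum losses, with no convexity or nondegeneracy assumption, for step sizes $\eta_t\asymp t^{-\gamma}$, $2/3<\gamma<1$, and power-law radii $\rho_t$. Almost every bounded run is guaranteed to converge to a single point, at which the sharpness is stationary along the critical set, if and only if $\sum\eta_t\rho_t=\infty$ and $\sum\eta_t\rho_t^2<\infty$. The main tool is a Łojasiewicz-type convergence theorem for objectives that change with time.

## 1 OVERVIEW

Training a model on mini-batches amounts to solving

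$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where $f_1,\dots,f_N$ are the losses of the possible mini-batches. SAM (Foret et al., 2021) draws an index $i_t$ and performs

$$x_{t+1}=x_t-\eta_t\nabla f_{i_t}\big(x_t+\rho_t u_{i_t}(x_t)\big),\qquad u_i=\nabla f_i/\|\nabla f_i\|, \tag{2}$$

with $u_i=0$ where $\nabla f_i=0$. Its purpose is to choose a flat solution among the many solutions of (1). To first order in the radius, the sharpness that it penalizes is

$$R(x)=\lim_{\rho\downarrow0}\frac1{N\rho}\sum_i\Big[\max_{\|\epsilon\|\le\rho}f_i(x+\epsilon)-f_i(x)\Big]=\frac1N\sum_i\|\nabla f_i(x)\|. \tag{3}$$

Nam et al. (2023) showed that $\nabla f(x_t)\to0$ almost surely when $\sum\eta_t=\infty$ and both schedules are square summable. They left convergence to flat minima open. Khanh et al. (2024) obtained convergence of deterministic iterates under a Łojasiewicz property. Both analyses treat the perturbation as a summable error.

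Work on the implicit bias of SAM concerns finite horizons. Wen et al. (2023) showed that SAM tracks a sharpness-reducing flow near a nondegenerate manifold of minimizers. Compagnoni et al. (2023) and Luo et al. (2025) derived diffusion approximations with drift $-\nabla(f+\rho R)$.

To select a solution over an infinite horizon, the force $\rho_t\nabla R$ must vanish without being summable. The usual Łojasiewicz argument does not cover this case, because it needs a fixed objective and summable errors (Attouch et al., 2013; Tadić, 2015; Dereich & Kassing, 2021; Qiu et al., 2024). Selection by a slowly vanishing penalty is classical for convex problems (Attouch & Cominetti, 1996), but network losses are non-convex and their sets of minimizers can be singular.

In this work, we prove a convergence theorem for descent on a changing objective. We then use it to find exactly which power-law radii make the last iterate of SAM both converge and select.

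## 2 LAST ITERATE SELECTION BY SAM

Let $\mathcal F_t$ be generated by $x_0,i_0,\dots,i_{t-1}$. We use three assumptions, discussed in Appendix C.

**(A.1)** Each $f_i$ is $C^3$ and subanalytic, for example real analytic.

**(A.2)** Given $\mathcal F_t$, the index $i_t$ is uniform on $\{1,\dots,N\}$.

**(A.3)** $\eta_t=\eta_0(t+1)^{-\gamma}$ and $\rho_t=\rho_0(t+1)^{-\beta}$, where $\eta_0,\rho_0,\beta>0$ and $0<\gamma<1$.

Write $\partial R$ for the Clarke subdifferential of $R$.

**Definition 1.** A point $x^\star$ is *sharpness-stationary* if there are $z_j\to x^\star$, $r_j\downarrow0$ and $v_j\in\partial R(z_j)$ such that $\nabla f(z_j)/r_j+v_j\to0$.

This is a first-order optimality condition for minimizing $R$ among the minimizers of $f$. On a nondegenerate manifold of minimizers where $R$ is smooth, it forces the derivative of $R$ along the manifold to vanish. On a singular critical set, the same holds along the strata of a partition that depends only on $f$ (Appendix B).

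The next lemma is the main tool. The class of *definable* functions, recalled in Appendix D, contains analytic functions restricted to balls and real powers. It is closed under composition and partial minimization.

**Lemma 1.** *Let $F_s(x)$ be definable in $(s,x)\in[1,\infty)\times\mathbb R^d$, and let every $\nabla F_s$ be $L$-Lipschitz. Let $\{y_k\}$ be bounded and put $G_k=\|\nabla F_k(y_k)\|$. Suppose that, for some $c,C>0$ and all large $k$,*

$$F_k(y_{k+1})\le F_k(y_k)-cG_k^2+e_k^2,\qquad \|y_{k+1}-y_k\|\le C(G_k+e_k), \tag{4}$$

*where $0\le e_k=O(k^{-\alpha-\delta})$ for some $\alpha\in(0,1]$ and $\delta>0$. Then*

$$\lim_{T\to\infty}\ \sum_{T\le k\le T+T^\alpha}G_k=0.$$

*If $\alpha=1$, then $\sum_kG_k<\infty$ and $\{y_k\}$ converges.*

No bound on $F_{k+1}-F_k$ is assumed. The lemma therefore also covers, for instance, gradient descent on an analytic loss with weight decay that vanishes at any power-law rate.

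**Theorem 1.** *Assume (A.1)–(A.3). Almost surely on the event $\{\sup_t\|x_t\|<\infty\}$:*

*(a) If $\gamma+\beta\le1$ and $2\beta<\gamma$, every limit point of $\{x_t\}$ is sharpness-stationary, and $f(x_t)$ and $R(x_t)$ converge.*

*(b) If $\gamma+2\beta>1$ and $\gamma>2/3$, then $x_t$ converges to a single critical point of $f$.*

For $\gamma>2/3$, the condition $\gamma+\beta\le1$ implies $2\beta<\gamma$. In this range both thresholds on the radius are exact, including their endpoints.

**Theorem 2.** *Fix a schedule (A.3) with $\gamma>2/3$.*

*(a) If $\gamma+\beta>1$, there are two analytic losses and an initial point for which, with probability at least $0.99$, SAM converges to a minimizer that is not sharpness-stationary.*

*(b) If $\gamma+2\beta\le1$, there are two quartic polynomials on $\mathbb R^4$ and an open set of initial points for which, almost surely, SAM is bounded and its limit points form a circle.*

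For $2/3<\gamma<1$, the guarantees for bounded runs are thus as follows.

| Radius | Iterates converge | Limit points are sharpness-stationary |
|---|---|---|
| $\sum\eta_t\rho_t<\infty$ | yes | can fail |
| $\sum\eta_t\rho_t=\infty$ and $\sum\eta_t\rho_t^2<\infty$ | **yes** | **yes** |
| $\sum\eta_t\rho_t^2=\infty$ | can fail | yes |

Square summable schedules lie in the first row, by Cauchy–Schwarz. The failure in the last row comes from the Hessian–vector term that SAM discards when it differentiates the perturbed loss.

**Corollary 1.** *Assume (A.1)–(A.3) with $\gamma>2/3$. In (2), use instead the full gradient of $x\mapsto f_{i_t}(x+\rho_tu_{i_t}(x))$. Almost every bounded run with $\inf_{t,i}\|\nabla f_i(x_t)\|>0$ then converges, for every $\beta>0$. Its limit is sharpness-stationary if $\gamma+\beta\le1$.*

The proofs are in Appendices E–G.

## 3 CONCLUSION

The radius of SAM has its own Robbins–Monro condition: $\sum\eta_t\rho_t=\infty$ gives selection, and $\sum\eta_t\rho_t^2<\infty$ gives a limit. The selection statement is first-order, so it does not exclude saddle points. It also does not distinguish between minimizers at which every mini-batch gradient vanishes, since $R=0$ there. The bound $\gamma>2/3$ matches the SGD results of Dereich & Kassing (2021) and Qiu et al. (2024), and we do not claim that it is optimal.

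## A SHARPNESS-AWARE MINIMIZATION AS PENALIZED DESCENT

Suppose that the first three derivatives of the $f_i$ are bounded. For $0\le\rho\le\rho_0$, define

$$H_\rho=f+\rho R,\qquad v_\rho(x)=\nabla f(x)+\frac\rho N\sum_i\nabla^2f_i(x)u_i(x).$$

By Taylor's formula, the mean SAM direction is

$$\frac1N\sum_i\nabla f_i(x+\rho u_i(x))=v_\rho(x)+O(\rho^2). \tag{5}$$

We also have

$$\|\nabla f_i(z)\|\ge\langle u_i(x),\nabla f_i(z)\rangle\ge\|\nabla f_i(x)\|+\langle\nabla^2f_i(x)u_i(x),z-x\rangle-C\|z-x\|^2.$$

Hence there is $\mu>0$, independent of $\rho$, such that

$$H_\rho(z)\ge H_\rho(x)+\langle v_\rho(x),z-x\rangle-\tfrac\mu2\|z-x\|^2\quad\text{for all }x,z. \tag{6}$$

Thus $H_\rho$ is weakly convex, meaning that $H_\rho+\frac\mu2\|\cdot\|^2$ is convex. Up to a bias of order $\rho^2$, SAM is a stochastic subgradient method for $H_\rho$. The function $R$ is weakly convex too, so its Clarke and Fréchet subdifferentials agree.

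## B STATIONARITY VS SHARPNESS-STATIONARITY

Definition 1 is an approximate KKT condition in the spirit of Andreani et al. (2011). It has the following geometric meaning.

**Proposition 1.** *Assume (A.1). If $x^\star$ is sharpness-stationary, then $\nabla f(x^\star)=0$, and some $v\in\partial R(x^\star)$ satisfies:*

*(i) $v\perp T_{x^\star}S$, where $S$ is the stratum through $x^\star$ in the partition (D.4) of the critical set.*

*(ii) $v\perp T_{x^\star}M$, if near $x^\star$ the critical set is a manifold $M$ with $\ker\nabla^2f=TM$.*

*On the sharpness-stationary points of any ball, $f$ and $R$ take finitely many values. Conversely, a local minimizer $x^\star$ of $f$ that locally minimizes $R$ on $\{f=f(x^\star)\}$ is sharpness-stationary.*

*Proof.* The map $\partial R$ is locally bounded and has a closed graph. Along a subsequence, $v_j\to v\in\partial R(x^\star)$ and $\nabla f(z_j)/r_j\to-v$. In particular $\nabla f(x^\star)=0$. If $v\ne0$, then $-v/\|v\|$ is a limit of normalized gradients, so (D.4) gives (i).

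For (ii), write $z_j=p_j+n_j$, with $p_j\in M$ and $n_j$ normal to $M$. Then $\nabla f(z_j)=\nabla^2f(p_j)n_j+O(\|n_j\|^2)$. The first term is normal to $M$ and has norm at least $c\|n_j\|$. Limits of normalized gradients are therefore normal.

For finiteness, refine the partition so that $R$ is $C^1$ on each piece. By (i), $x^\star$ is a critical point of the restrictions of both $f$ and $R$ to its piece. Now apply (D.2).

For the converse, let $z_r$ minimize $f/r+R+\|\cdot-x^\star\|^2$ on a small closed ball around $x^\star$. Any limit $\bar z$ as $r\downarrow0$ satisfies $f(\bar z)=f(x^\star)$ and $R(\bar z)+\|\bar z-x^\star\|^2\le R(x^\star)$. Thus $z_r\to x^\star$, and the optimality condition at $z_r$ gives Definition 1. $\square$

In some models, stationarity forces global flatness. The following example uses a landscape studied by Gatmiry et al. (2024). Take linearly independent inputs $a_1,\dots,a_n$ and the network $h_i(W)=\sum_{j=1}^m\phi(p_{ij})$, where $p_{ij}=\langle w_j,a_i\rangle$ and $\phi(p)=p+p^3$. Use the $2n$ losses $\frac12(h_i-Y_i\pm\sigma)^2$, which model label noise of size $\sigma>0$.

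The gradients $\nabla h_i$ are linearly independent, so the critical set is the nondegenerate manifold $\{h=Y\}$. Near it,

$$R=\frac\sigma n\sum_i\|a_i\|\Big(\sum_j\phi'(p_{ij})^2\Big)^{1/2}.$$

By (ii), at a sharpness-stationary point $\phi''(p_{ij})$ does not depend on $j$. Hence $p_{ij}=\phi^{-1}(Y_i/m)$. Each sum $\sum_j\phi'(p_{ij})^2$ is coercive, so this unique constrained critical point is its global constrained minimizer. In the middle row of the table, almost every bounded run therefore converges to an interpolant that globally minimizes both $R$ and $\operatorname{tr}\nabla^2f$ among interpolants.

## C DISCUSSION ABOUT ASSUMPTIONS

Assumption (A.1) covers networks of any depth with tanh, sigmoid, softplus or GELU activations and squared or cross-entropy loss. Assumption (A.2) allows any batch size, and both gradients in (2) use the same batch.

Some boundedness condition is needed, since $f$ may have no minimizer. Boundedness is automatic if $f$ is coercive, the $f_i$ are nonnegative with Lipschitz gradients, and $\sum(\eta_t^2+\eta_t\rho_t^2)<\infty$. Indeed, $\|\nabla f_i\|^2\le Cf_i$ in that case, and smoothness gives

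$$\mathbb E[f(x_{t+1})\mid\mathcal F_t]\le(1+C\eta_t^2)f(x_t)+C(\eta_t^2+\eta_t\rho_t^2).$$

The theorem of Robbins & Siegmund (1971) states that if nonnegative adapted sequences satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1+a_t)V_t-p_t+q_t$, with $\sum(a_t+q_t)<\infty$ almost surely, then almost surely $V_t$ converges and $\sum p_t<\infty$. So $f(x_t)$ converges, and $\{x_t\}$ is bounded.

## D DEFINABLE FAMILIES

*Definable* refers to the o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$, generated by restricted analytic functions and real powers. It contains all bounded subanalytic sets. We use the following facts. See van den Dries & Miller (1996) for the first two, Miller (1994) for the third, and Loi (1997) for the fourth.

**(D.1)** Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.

**(D.2)** The domain of a definable function splits into finitely many manifolds, on each of which the function is $C^1$ and has finitely many critical values. For a definable family of functions of one variable, the pieces can be taken to be points and intervals of monotonicity. Their number is uniformly bounded, and their endpoints are definable in the parameter. In particular, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components.

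**(D.3)** As $s\to\infty$, a definable function of $s$ is eventually zero or asymptotic to $cs^r$, with $c\ne0$ and $r\in\mathbb R$.

**(D.4)** (Thom's condition.) In a ball, the critical set of a definable $C^1$ function $f$ splits into finitely many definable $C^1$ manifolds $S$ with the following property. If $z_j\to x\in S$ and $\nabla f(z_j)\neq0$, then every limit of $\nabla f(z_j)/\|\nabla f(z_j)\|$ is orthogonal to $T_xS$.

The next lemma is a finite-difference version of the principle behind the tame sweeping theorem of Daniilidis & Drusvyatskiy (2017).

**Lemma 2.** *Let $\{A_s\}_{s\ge1}$ be a uniformly bounded definable family of nonempty sets. There is $\delta>0$ such that $\sup_{p\in A_{s}}\operatorname{dist}(p,A_{s-1})=O(s^{-1-\delta})$.*

*Proof.* Call the supremum $D(s)$. By (D.1), choose $p(s)\in A_s$ definably with $\operatorname{dist}(p(s),A_{s-1})\ge D(s)/2$. Since $p(s-1)\in A_{s-1}$, we get $D(s)\le2\|p(s)-p(s-1)\|$. Each coordinate of $p$ is bounded, and eventually $C^1$ and monotone. Its derivative is therefore integrable, and (D.3) gives $\|p'(s)\|=O(s^{-1-\delta})$. $\square$

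## E MISSING PROOF OF LEMMA 1

Constants $C$ may change from line to line, $k$ is large, and $|A|$ denotes Lebesgue measure. Call a sequence *small* if it is $O(k^{-\alpha-\delta'})$ for some $\delta'>0$. We may assume $c\le\min\{1,1/(2L)\}$. Put

$$\ell_k=F_k(y_k),\qquad J_k=[\ell_k-\tfrac c4G_k^2,\ \ell_k].$$

Since $\{y_k\}$ is bounded, (4) and smoothness give $cG_k^2\le CG_k+C$. So $G_k$ is bounded, and one closed ball $K$ contains all the segments from $y_k$ to $y_k-\nabla F_k(y_k)/L$. Along such a segment, $F_k$ falls by at least $G_k^2/(2L)$ and $\|\nabla F_k\|\le2G_k$. Thus the function

$$m_s(\ell)=\min\{\|\nabla F_s(x)\|:x\in K,\ F_s(x)=\ell\},\qquad \ell\in F_s(K),$$

satisfies $m_k\le2G_k$ on $J_k$.

Following the idea of Kurdyka (1998), select a minimizer $\chi_s(\ell)$ definably. Put $\psi_s=\|\partial_\ell\chi_s\|_1$ where this derivative exists in $F_s(K)$, and $\psi_s=0$ elsewhere. Differentiating $F_s(\chi_s(\ell))=\ell$ gives $m_s\psi_s\ge1$ almost everywhere on $F_s(K)$. In particular,

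$$\psi_k\ge1/(2G_k)\quad\text{almost everywhere on }J_k. \tag{7}$$

By (D.2), the coordinates of $\chi_s$ have a bounded number of $C^1$ monotone pieces. Therefore

$$\Psi_s(\ell)=\int_{-\infty}^\ell\psi_s$$

is a sum of a bounded number of coordinate increments inside $K$. It is definable, continuous and nondecreasing in $\ell$, and bounded by a constant $C_0$.

**Step 1: comparing consecutive objectives.** Let $\Phi_s:\mathbb R\to\mathbb R$ be any uniformly bounded definable family of nondecreasing functions. We claim that there are a small sequence $w_k$ and a summable sequence $r_k\ge0$, both depending on $\Phi$, such that

$$\Phi_{k+1}(\ell_{k+1})\le\Phi_k\big(\ell_k-\tfrac c2G_k^2+w_k^2\big)+r_k. \tag{8}$$

Apply Lemma 2 to the graphs of $\Phi_s\circ F_s$ over $K$. It gives $r_k=O(k^{-1-\delta'})$ and $z_k\in K$ with

$$\|z_k-y_{k+1}\|\le r_k,\qquad \Phi_{k+1}(\ell_{k+1})\le\Phi_k(F_k(z_k))+r_k.$$

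By (4), $\|\nabla F_k(y_{k+1})\|\le C(G_k+e_k)$. Hence

$$F_k(z_k)\le F_k(y_{k+1})+C(G_k+e_k)r_k+\tfrac L2r_k^2\le\ell_k-\tfrac c2G_k^2+C(e_k^2+r_k^2).$$

Since $\alpha\le1$, this proves (8).

**Step 2: removing the nearly critical values.** Let $w_k$ be the sequence in (8) for $\Phi=\Psi$. Choose $\varepsilon_s=s^{-\alpha-\delta_1}$, with $\delta_1>0$ so small that eventually $w_k^2\le\frac c4\varepsilon_k^2$. Define

$$Z_s=\{\ell\in F_s(K):m_s(\ell)\le\varepsilon_s\},\qquad B_s=Z_s+[0,\varepsilon_s^2].$$

We have $\psi_s\ge1/\varepsilon_s$ almost everywhere on $Z_s$, so $|Z_s|\le C_0\varepsilon_s$. Since $Z_s$ has a bounded number of components, $|B_s|\le C\varepsilon_s$. Set

$$P_s(\ell)=\int_{(-\infty,\ell]\setminus B_s}\psi_s.$$

We need (8) for $P$ with the same $w_k$, since $B_s$ was chosen from that sequence. To obtain it, write $P_s=\Theta_s\circ\Psi_s$, where

$$\Theta_s(u)=\big|[0,u]\setminus\Psi_s(B_s)\big|,\qquad 0\le u\le C_0.$$

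The functions $\Theta_s$ form a definable family and are nondecreasing and 1-Lipschitz. Lemma 2, applied to their graphs, bounds $\Theta_{k+1}-\Theta_k$ from above by a summable sequence, uniformly in $u$. Composing (8) for $\Psi$ with $\Theta_k$ thus gives (8) for $P$, with the same $w_k$ and a new summable $r_k$.

There are now two cases.

- If $G_k\le\varepsilon_k$, then $\ell_k\in Z_k$, so $P_k$ is constant on $[\ell_k,\ell_k+w_k^2]$. Hence $P_{k+1}(\ell_{k+1})\le P_k(\ell_k)+r_k$.
- If $G_k>\varepsilon_k$, then $w_k^2\le\frac c4G_k^2$, and (7) gives
$$P_{k+1}(\ell_{k+1})\le P_k(\ell_k)-\frac{|J_k\setminus B_k|}{2G_k}+r_k.$$

Call $k$ *regular* if $G_k>\varepsilon_k$ and $|J_k\setminus B_k|\ge|J_k|/2$. At a regular index, the subtracted term is at least $cG_k/16$. Since $P\ge0$, summation yields

$$\sum_{k\text{ regular}}G_k<\infty. \tag{9}$$

**Step 3: the remaining indices.** Let $Q_s(\ell)=|B_s\cap(-\infty,\ell]|/\varepsilon_s$. This family is definable and uniformly bounded, and $Q_s$ is nondecreasing and $1/\varepsilon_s$-Lipschitz. By (8), there are a small $\tilde w_k$ and a summable $\tilde r_k$ with

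$$Q_{k+1}(\ell_{k+1})\le Q_k(\ell_k)-\frac{|J_k\cap B_k|}{\varepsilon_k}+\frac{\tilde w_k^2}{\varepsilon_k}+\tilde r_k.$$

If $k$ is not regular, then $G_k\le\varepsilon_k$ or $|J_k\cap B_k|\ge cG_k^2/8$. Let $\mathcal I_T$ be the set of such indices in $[T,T+T^\alpha]$. On this interval $\varepsilon_k$ is comparable to $\varepsilon_T$. Summing the last inequality over the whole interval gives

$$\sum_{k\in\mathcal I_T}G_k^2\le C\varepsilon_T+C\sum_{T\le k\le T+T^\alpha}(\tilde w_k^2+\varepsilon_k^2)=O(T^{-\alpha-\delta_2})$$

for some $\delta_2>0$. By Cauchy–Schwarz,

$$\sum_{k\in\mathcal I_T}G_k=O(T^{-\delta_2/2}). \tag{10}$$

Equations (9) and (10) prove the first assertion. If $\alpha=1$, summing (10) over $T=2^j$ gives $\sum G_k<\infty$. By (4), $\sum\|y_{k+1}-y_k\|<\infty$. $\square$

## F MISSING PROOF OF THEOREM 1

It suffices to work on $\{\sup_t\|x_t\|\le n\}$ for each integer $n$. Multiply the $f_i$ by a compactly supported semialgebraic $C^3$ function equal to one on the ball of radius $n+\rho_0+1$. This does not change the run on that event. We may thus assume that the $f_i$ are definable and that Appendix A applies globally.

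We group the iterations into time windows, as in Tadić (2015) and Qiu et al. (2024). Put

$$a=\frac\gamma{1-\gamma},\quad b=\frac\beta{1-\gamma},\quad t_k=\lceil k^{1/(1-\gamma)}\rceil,\quad y_k=x_{t_k},\quad\bar\rho_s=\rho_0s^{-b}.$$

The window $I_k=\{t_k,\dots,t_{k+1}-1\}$ has $O(k^a)$ elements. On it, $\eta_t\asymp k^{-a}$ and $\rho_t=\bar\rho_k(1+O(1/k))$. Also $\sum_{I_k}\eta_t\to\tau:=\eta_0/(1-\gamma)$. By (5), for $t\in I_k$,

$$x_{t+1}=x_t-\eta_t\big(v_{\bar\rho_k}(x_t)+\xi_t+\zeta_t\big),$$

where $\xi_t$ is a martingale difference bounded by a constant $M$, and $\|\zeta_t\|\le C(k^{-2b}+k^{-b-1})$. Define

$$e_k^2=k^{-a}\log k+k^{-4b}+k^{-2b-2}. \tag{11}$$

**Step 1: the noise.** Let $q_t$ be any $\mathcal F_t$-measurable vectors. Almost surely, for all large $k$ and all subintervals $I\subset I_k$,

$$\sum_{t\in I}\eta_t\langle q_t,\xi_t+\zeta_t\rangle\le\tfrac14\sum_{t\in I}\eta_t\|q_t\|^2+Ce_k^2. \tag{12}$$

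To see this, let $\theta=1/(4M^2\eta_{t_k})$. By Hoeffding's lemma,

$$\exp\Big(\theta\sum_t\eta_t\big(\langle q_t,\xi_t\rangle-\tfrac18\|q_t\|^2\big)\Big)$$

is a supermartingale when the sum starts at any fixed index of $I_k$. It ever exceeds $k^{a+2}$ with probability at most $k^{-a-2}$. A union bound over the starting index and the Borel–Cantelli lemma handle $\xi_t$. For the bias, use $\langle q_t,\zeta_t\rangle\le\frac18\|q_t\|^2+2\|\zeta_t\|^2$.

**Step 2: a smooth objective.** Since $R$ may be nonsmooth, we use the Moreau envelope, following Davis & Drusvyatskiy (2019). Fix

$$\pi_*=e^{-4(\mu+1)\tau},\qquad\lambda=\min\Big\{\frac1{2\mu},\frac{\pi_*\tau}4\Big\},\qquad F_s(x)=\min_z\Big\{H_{\bar\rho_s}(z)+\frac{\|z-x\|^2}{2\lambda}\Big\}.$$

The family $F_s$ is definable. By weak convexity, the minimizer $p_s(x)$ is unique, and

$$\nabla F_s(x)=(x-p_s(x))/\lambda\in\partial H_{\bar\rho_s}(p_s(x)) \tag{13}$$

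is Lipschitz in $x$, uniformly in $s$.

Fix $k$ and write $H=H_{\bar\rho_k}$ and $v=v_{\bar\rho_k}$. Minimality gives $H(x)-H(p_k(x))\ge\|x-p_k(x)\|^2/(2\lambda)$. Together with (6), this implies $\langle v(x),\nabla F_k(x)\rangle\ge\frac14\|\nabla F_k(x)\|^2$. Hence

$$F_k(x_{t+1})\le F_k(x_t)-\tfrac{\eta_t}4\|\nabla F_k(x_t)\|^2-\eta_t\langle\nabla F_k(x_t),\xi_t+\zeta_t\rangle+C\eta_t^2.$$

Summing and using (12) with $q_t=-\nabla F_k(x_t)$, we obtain

$$F_k(y_{k+1})\le F_k(x_t)+Ce_k^2\quad\text{for all }t\in I_k. \tag{14}$$

**Step 3: verifying (4).** Put $p=p_k(y_k)$, $G_k=\|\nabla F_k(y_k)\|$, and

$$D_t=\|x_t-p\|^2,\qquad\Delta_t=2\big(H(x_t)-H(p)\big)+(\mu+1)D_t.$$

Then $D_{t_k}=\lambda^2G_k^2$. Weak convexity and (13) give $\Delta_t\ge D_t-2G_k\sqrt{D_t}\ge-G_k^2$. Expanding the square and using (6),

$$D_{t+1}\le\big(1+(2\mu+2)\eta_t\big)D_t-\eta_t\Delta_t-\eta_tD_t-2\eta_t\langle x_t-p,\xi_t+\zeta_t\rangle+C\eta_t^2.$$

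Let $\pi_t=\prod_{j=t_k}^{t-1}(1+(2\mu+2)\eta_j)^{-1}$. For large $k$, it lies in $[\pi_*,1]$ throughout the window. Multiply by $\pi_{t+1}$, sum, and use (12) with $q_t=-2\pi_{t+1}(x_t-p)$. Since $\frac14\|q_t\|^2\le\pi_{t+1}D_t$, this yields

$$\pi_tD_t+\sum_{j=t_k}^{t-1}\pi_{j+1}\eta_j\Delta_j\le\lambda^2G_k^2+Ce_k^2,\qquad t_k\le t\le t_{k+1}. \tag{15}$$

The bound $\Delta_j\ge-G_k^2$ now gives $D_t\le C(G_k^2+e_k^2)$. Thus

$$\max_{t_k\le t\le t_{k+1}}\|x_t-y_k\|\le C(G_k+e_k). \tag{16}$$

Next take $t=t_{k+1}$ in (15). The weights $\pi_{j+1}\eta_j$ sum to at least $\pi_*\tau/2$, so some $j\in I_k$ satisfies

$$H(x_j)-H(p)\le\frac{\Delta_j}2\le\frac{\lambda^2G_k^2}{\pi_*\tau}+Ce_k^2\le\frac\lambda4G_k^2+Ce_k^2.$$

We have $F_k(x_j)\le H(x_j)$ and $F_k(y_k)=H(p)+\frac\lambda2G_k^2$. Combining these with (14) gives

$$F_k(y_{k+1})\le F_k(y_k)-\tfrac\lambda4G_k^2+Ce_k^2.$$

This and (16) are the hypotheses (4), with $e_k$ multiplied by a constant.

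**Step 4: proof of (a).** The assumptions say that $b\le1$ and $a>2b$. By (11), Lemma 1 applies with $\alpha=b$. In particular $G_k\to0$. By (16), any limit point $x^\star$ of $\{x_t\}$ is the limit of a subsequence $y_{T_j}$.

Let $k_j$ minimize $G_k$ on $[T_j,T_j+T_j^b]$. Lemma 1 gives

$$G_{k_j}=o(T_j^{-b})=o(\bar\rho_{k_j}).$$

The sum of $G_k+e_k$ over this interval tends to zero, so $y_{k_j}\to x^\star$. Hence $z_j=p_{k_j}(y_{k_j})\to x^\star$. By (13), there are $v_j\in\partial R(z_j)$ with $\|\nabla f(z_j)+\bar\rho_{k_j}v_j\|=G_{k_j}$. Dividing by $\bar\rho_{k_j}$ shows that $x^\star$ is sharpness-stationary.

The limit set of $\{x_t\}$ is connected, because the sequence is bounded and $\|x_{t+1}-x_t\|\to0$. By Proposition 1, $f$ and $R$ take finitely many values on this set, so both are constant on it.

**Step 5: proof of (b).** Now $a>2$ and $b>1/2$, so Lemma 1 applies with $\alpha=1$. Thus $y_k$ converges and $G_k\to0$. By (16), $x_t$ converges. By (13) and $\bar\rho_k\to0$, the limit is critical for $f$. $\square$

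**Proof of Corollary 1.** Localize as above, and also to the event $\inf_{t,i}\|\nabla f_i(x_t)\|\ge1/n$. Choose a positive semialgebraic $C^2$ function $\omega$ with $\omega(r)=\sqrt r$ for $r\ge1/(2n)^2$. Replacing $u_i$ by $\tilde u_i=\nabla f_i/\omega(\|\nabla f_i\|^2)$ does not change the run on this event.

Now use $H_\rho(x)=\frac1N\sum_if_i(x+\rho\tilde u_i(x))$ and $v_\rho=\nabla H_\rho$. This family is definable and satisfies (6), and $v_\rho$ is Lipschitz in $\rho$. The mean direction is exactly $v_{\rho_t}$, so Steps 1–3 hold without the term $k^{-4b}$ in (11). Step 5 then applies for every $b>0$.

Near the iterates, $\|u_i\|=1$ implies $(Du_i)^\top\nabla f_i=0$. Therefore $\nabla H_\rho=\nabla f+\rho\nabla R+O(\rho^2)$, and Step 4 applies when $b\le1$. $\square$

## G MISSING PROOF OF THEOREM 2

After rescaling $x$, SAM on the losses $Af_i(\cdot/B)$ is SAM on the $f_i$ with schedules $A\eta_t/B^2$ and $\rho_t/B$. We may therefore take $\eta_0$ and $\rho_0$ as small as we wish.

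**Proof of (a).** On $\mathbb R^2$, take $f_\pm(p,q)=\frac12q^2\pm(2p+\sin p)$. The minimizers of $f$ form the nondegenerate line $q=0$, on which $R=2+\cos p$. By Proposition 1, sharpness-stationary points have $p\in\pi\mathbb Z$.

Start at $(\pi/2,0)$. Then $q_t=0$ for all $t$, and

$$p_{t+1}=p_t\mp\eta_t\big(2+\cos(p_t\pm\rho_t)\big).$$

The increment is a martingale difference bounded by $3\eta_t$, plus a term bounded by $\eta_t\rho_t$. So $p_t$ converges almost surely, and

$$\mathbb E|p_\infty-\pi/2|\le3\Big(\sum\eta_t^2\Big)^{1/2}+\sum\eta_t\rho_t.$$

For small $\eta_0$, Markov's inequality gives the claim.

**Proof of (b).** The construction is related in spirit to the rotating SGD example of Li et al. (2022). Identify $\mathbb R^4$ with $\mathbb C^2$, and take

$$f(z,w)=\tfrac14(|z|^2-1)^2+\tfrac12|w|^2+\tfrac12\big(\operatorname{Re}(\bar zw)\big)^2,\qquad f_\pm=f\pm\kappa\operatorname{Re}\big((1-\mathrm i)\bar zw\big).$$

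The set $U=\{f\le1/8\}$ is compact and avoids $z=0$. Since $\langle w,\nabla_wf\rangle\ge|w|^2$, the critical points in $U$ form the circle $M=\{|z|=1,\ w=0\}$.

On $\{1/16\le f\le1/8\}$, the norm of $\nabla f$ is bounded below, and the SAM direction is $\nabla f+O(\kappa+\rho_0)$. For small $\kappa,\eta_0,\rho_0>0$, each step from this set lowers $f$, and each step from $\{f<1/16\}$ stays in $U$. Runs that start in $U$ therefore remain there. By Theorem 1(a), they approach $M$ almost surely.

Fix a closed tubular neighborhood $\mathcal N$ of $M$ on which $\nabla f_\pm\ne0$. On $\mathcal N$, the mean SAM direction $(g_z,g_w)$ is smooth in $(z,w,\rho)$. The map $w\mapsto-w$ exchanges $f_+$ and $f_-$, so $g_z$ is even in $w$ and $g_w$ is odd. In particular, $g_w-\nabla_wf$ vanishes both at $w=0$ and at $\rho=0$, and is thus $O(\rho|w|)$. For large $t$,

$$\mathbb E[|w_{t+1}|^2\mid\mathcal F_t]\le(1-\eta_t)|w_t|^2+C\eta_t^2+C\eta_t\mathbf 1\{x_t\notin\mathcal N\}.$$

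The last two terms are almost surely summable. The Robbins–Siegmund theorem gives $\sum\eta_t|w_t|^2<\infty$.

Let $\vartheta_t$ be the argument of $z_t$, lifted to $\mathbb R$ along the steps. Its increments are $O(\eta_t)$, with conditional mean $-\eta_t\operatorname{Im}(g_z/z)+O(\eta_t^2)$. Since $g_z$ is even in $w$, setting $w=0$ changes $\operatorname{Im}(g_z/z)$ by $O(|w|^2)$ on $\mathcal N$.

Both losses are invariant under simultaneous rotation of $z$ and $w$, so we may evaluate at $(z,w)=(r,0)$ with $r>0$. There,

$$\nabla f_\pm=\big((r^2-1)r,\ \pm\kappa(1+\mathrm i)r\big),\qquad u_\pm=\big(c_1,\ \pm c_2(1+\mathrm i)\big),$$

where $c_1,c_2$ are real and $c_2^2\to1/2$ as $r\to1$. In the expression

$$\nabla_zf_\pm=(|z|^2-1)z+\operatorname{Re}(\bar zw)\,w\pm\kappa(1-\mathrm i)w,$$

the first and third terms are real at the perturbed point $(r+\rho c_1,\pm\rho c_2(1+\mathrm i))$. The second term has imaginary part $(r+\rho c_1)\rho^2c_2^2$. Consequently, almost surely,

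$$\mathbb E[\vartheta_{t+1}-\vartheta_t\mid\mathcal F_t]=-\big(\tfrac12+o(1)\big)\eta_t\rho_t^2+O(\eta_t|w_t|^2+\eta_t^2).$$

The error term is summable, and the martingale part of $\vartheta_t$ converges because $\sum\eta_t^2<\infty$. Since $\sum\eta_t\rho_t^2=\infty$, we obtain

$$\vartheta_t\sim-\frac12\sum_{j<t}\eta_j\rho_j^2\longrightarrow-\infty.$$

The increments of $\vartheta_t$ tend to zero, so every point of $M$ is a limit point of $\{x_t\}$. $\square$
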